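# The Limits of Sampling in Residual Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Take an $n$-vertex undirected graph with maximum flow value $v$, and a flow of value $v-r$. Karger and Levine showed that a random sample of $\tilde O(nv/r)$ residual edges is likely to contain an augmenting path. We show that no method making few passes over the edges can keep much less, until $v/r$ reaches $\sqrt v$.

Put $\lambda=\min\{v/r,\sqrt v\}$ and let $n\ge4v$. For every $\delta>0$, an algorithm making at most $c_\delta\log\lambda/\log\log v$ passes needs $n\lambda^{1-\delta}$ bits to tell such a flow from a maximum one. This holds for acyclic integral flows in simple graphs, where one pass and $\tilde O(n\lambda)$ bits suffice. In particular, computing the exact flow value needs $nv^{1/2-\delta}$ bits in the corresponding range of passes. We match this with a two-pass, $\tilde O(n\sqrt v)$-space algorithm for polynomially bounded integer capacities, which takes exponential time between its passes.

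## 1. INTRODUCTION

This paper asks how much of an undirected graph must be kept in order to compute a small maximum flow. The sparse certificates of Nagamochi and Ibaraki [19] keep $O(nv)$ edges. Karger and Levine [14] showed that when $r$ units of flow remain to be found, a sample of $\tilde O(nv/r)$ edges yields the next augmenting path. This gives their $\tilde O(m+nv)$ running time for $m$ edges. They suggested $\tilde O(m+n\sqrt v)$ as a further target, because a flow in a simple graph needs only $O(n\sqrt v)$ edges [10, 13].

Maximum flows can now be found in almost linear time [7], so running time no longer shows the limits of sparsification. We count passes over the edges and bits kept. A round of sampling, with weights computed from what has been stored, takes one pass. Table 1 lists bounds in this model.

| Source | Passes | Space | Graphs |
|---|---|---|---|
| Zelke [21] | 1 | $\Omega(n^2)$ | simple |
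| Rubinstein–Schramm–Weinberg [20], see [2] | 2 | $\tilde O(n^{5/3})$ | simple |
| Assadi–Chen–Khanna [2] | $p$ | $\Omega(n^2/p^5)$ | capacities $n^{O(p)}$ |
| Kenneth-Mordoch–Krauthgamer [15] | 2 | $\tilde O(n^{3/2})$ | simple |
| this paper | $o(\log v/\log\log v)$ | at least $nv^{1/2-o(1)}$ | simple, $n\ge4v$ |
| this paper | 2 | $\tilde O(n\sqrt v)$ | polynomial integer capacities |

*Table 1: Space for the exact maximum flow value in undirected graphs.*

Our main result is that the sample size of Karger and Levine is nearly optimal for every $r\ge\sqrt v$, and that $n\sqrt v$ is the right bound for smaller $r$. The lower bound allows $o(\log\lambda/\log\log v)$ passes and assumes $n\ge4v$. It shows that the exponent $3/2$ in [15] cannot be improved in $o(\log n/\log\log n)$ passes.

Two kinds of earlier lower bound are close to ours. Cen, Cheng, Panigrahi and Sun [6] proved that a sketch of *all* cuts of a $\beta$-balanced digraph needs $\Omega(n\beta)$ bits. Our algorithm has to output only one bit, and it may reread its input. For directed reachability, Guruswami and Onak [11] proved a bound of $n^{1+\Omega(1/p)}/p^{O(1)}$, and Chen et al. [8] proved $n^{2-o(1)}$ for $o(\sqrt{\log n})$ passes. The usual reduction to undirected flow [17] spends a unit of flow on each arc. By itself it therefore gives a bound of only about $v$, which is less than $n$ in a simple graph.

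We build a digraph that has about $v$ arcs and degree about $\lambda$, and that hides $r$ disjoint paths. We then send the same flow through many copies of it in series. The recursive plan for hiding paths comes from Chen et al. [8] (see also Assadi and Sundaresan [3]). We carry it out with squared distances, as in Behrend's construction [4], and with the shifted pads of Dziembowski and Maurer [9]. The copies are handled by conditional information cost [22]. A different direct sum for reachability appears in [23].

Our algorithm samples and then contracts, as in [20]. Contractions to $\tilde O(n\sqrt v)$ edges are known for simple graphs [1]. To allow capacities we prove an inequality for unions of fair cuts, a notion due to Li, Nanongkai, Panigrahi and Saranurak [16].

Section 2 fixes notation. Section 3 describes the hard graphs, and Section 4 analyzes them. Section 5 gives the matching algorithms, and Section 6 lists open questions.

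## 2. NOTATION AND DEFINITIONS

| Symbol | Meaning |
|---|---|
| $n$ | number of vertices |
| $s,t$ | source and sink |
| $\lambda$ | $\min\{v/r,\sqrt v\}$ |
| $p$ | number of passes |
| $c(A,B)$ | capacity of the edges between $A$ and $B$ |
| $c(A)$ | $c(A,V\setminus A)$ |
| $[k]$ | $\{0,\dots,k-1\}$ |
| $\lg$ | logarithm to base 2 |

An algorithm reads the edges in an adversarial order, which is the same in each pass. It may be randomized and must be correct with probability at least $2/3$. The *distance* between two distributions is their total variation distance.

**DEFINITION 2.1.** *In the problem* $\mathrm{Augment}(n,v,r)$, *the input is a simple undirected graph on $n$ vertices and an acyclic integral flow $f$ of value $v-r$. Each edge arrives with its flow. The maximum flow value is promised to be $v-r$ or $v$. The task is to decide whether $f$ has an augmenting path.*

## 3. THE CONSTRUCTION

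Fix $0<\delta<1$, and put $\gamma=\delta/10$ and $L=\lg v$. We assume that $v\ge4$, $p\ge1$ and
$$L^p\le\lambda^{c_\delta}\tag{1}$$
for a sufficiently small constant $c_\delta>0$. Then $\lambda$ and $v$ exceed any given constant, and each quantity of the form $L^{O(p)}$ below is at most $\lambda^\gamma$. Implied constants depend only on $\delta$.

Let $\ell=\lceil L^{1/\gamma}\rceil$. Let $D$ be the largest integer with $\ell^D\le\lambda^{1-5\gamma}$, and let $\ell_0=\lceil v/(\lambda\ell^D)\rceil$. Define
$$W=[\ell_0]\times[\ell]^D,\qquad Z=\{0\}\times[\ell]^D.$$
For $0\le j\le p$, let $B_j$ be the box at the origin whose sides are $2(p-j)+1$ times as long as those of $W$. Thus $B_p=W$ and $B_j+W+Z\subseteq B_{j-1}$. Finally, put
$$X=B_0,\qquad P=D(2p+1)^2\ell^2,\qquad K=\lceil3L\rceil.$$

### 3.1 Programs

We describe a layered digraph as a nondeterministic program. A *state* consists of a position $x=(x_0,\dots,x_D)\in X$ and registers $b_1,\dots,b_{p+1}\in\mathbb Z_P$. There are three kinds of instruction.

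- A *fixed* instruction has no input. It tests that $x\in B_j$, tests that $b_j=0$, or adds $\pm2^eb_j$ to a coordinate of $x$, reading $b_j$ as an element of $[P]$. A run dies if it fails a test or leaves $X$.
- A *plain* instruction has an input $a:X\to\mathbb Z_P$, and adds $a(x)$ to a target register. Its level is 0.
- A *table* instruction of level $j\ge1$ has an input $\xi$, with an entry $\xi(x,y)\in\mathbb Z_P$ for all $x,y\in X$ such that $x_0=y_0$. It moves from $x$ to any such $y$. It adds $\|y-x\|^2$ to $b_j$ and adds $\xi(x,y)$ to a target register.

For $0\le j<i\le p+1$ we define a random program $\mathrm{Add}_j(a,i)$. We call it a *block* of level $j$ with *message* $a:X\to\mathbb Z_P$. Its purpose is to add $a(x)$ to $b_i$ while hiding $a$ for $j$ passes. The block $\mathrm{Add}_0(a,i)$ is a single plain instruction with input $a$ and target $b_i$.

For $j\ge1$ and $u\in W+Z$, we *shift by $\pm u$* as follows. Go through every coordinate and every binary place $e$ that a vector of $W+Z$ can use in that coordinate. Let $d$ be the corresponding digit of $u$, regarded as a constant function. Run $\mathrm{Add}_{j-1}(d,j)$, add $\pm2^eb_j$ to the coordinate, and run $\mathrm{Add}_{j-1}(-d,j)$.

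To generate $\mathrm{Add}_j(a,i)$, choose tables $\xi_k$ and *seeds* $(w_k,z_k)\in W\times Z$ for $k=1,\dots,K$, all uniformly and independently. Define
$$\mathrm{pad}(x)=\sum_{k=1}^K\xi_k(x+w_k,\;x+w_k+z_k)\qquad(x\in B_j).$$
Let $a'$ equal $a-\mathrm{pad}$ on $B_j$ and zero elsewhere. The block is the following program, in which each sub-block uses fresh randomness.

1. Test that $x\in B_j$.
2. For $k=1,\dots,K$:
   - (a) Shift by $w_k$.
   - (b) Run $\mathrm{Add}_{j-1}(x\mapsto2\langle x,z_k\rangle+\|z_k\|^2,\;j)$.
   - (c) Run the table instruction of level $j$ with input $\xi_k$ and target $b_i$.
   - (d) Run $\mathrm{Add}_{j-1}(x\mapsto-2\langle x,z_k\rangle,\;j)$, and test that $b_j=0$.
   - (e) Shift by $-(w_k+z_k)$.
3. Run $\mathrm{Add}_{j-1}(a',i)$.

An *open* program is a sample of $\mathrm{Add}_p(0,p+1)$, and a *closed* program is a sample of $\mathrm{Add}_p(1,p+1)$. All these programs have the same sequence of instructions and differ only in the inputs. A block has $O(L^2)$ immediate sub-blocks, so the number of instructions is $T=L^{O(p)}$.

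The digraph of a program has $T+1$ layers, each a copy of the set of states. Its arcs are the moves that the instructions allow. The in-degree and out-degree of each vertex do not depend on the inputs, and are at most $(2p+1)^D|Z|$.

Let $N=(T+1)|X|P^{p+1}$ be the number of vertices. By (1), $2p+1\le L\le\ell^\gamma$, so $(2p+1)^D\le\lambda^\gamma$. Also $P=L^{O(1)}$. It follows that
$$\lambda^{1-6\gamma}\le|Z|\le\lambda^{1-5\gamma},\qquad \frac v\lambda\le|W|\le\frac{2v}\lambda,\qquad |W|\le N\le\lambda^{2\gamma}|W|.\tag{2}$$
All degrees are thus at most $\lambda^{1-4\gamma}$, and the number of arcs is $m_0\le2v\lambda^{-2\gamma}\le v/2$.

We have $r\le v/\lambda\le\min\{|W|,v/2\}$. Fix $r$ positions in $W$. The states with these positions and with all registers zero are called *entries* in the first layer and *exits* in the last.

### 3.2 The Graph

Let $g=\lfloor n/(100N)\rfloor$. Since $n\ge4v\ge100N$, we have $g\ge n/(200N)$. Take $g$ programs, and take *hubs* $Q_0,\dots,Q_g$, each a clique on $q=10\lceil\sqrt v\rceil$ vertices. Place the digraph of program $i$ between $Q_{i-1}$ and $Q_i$ as follows.

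1. Replace each arc by an undirected edge.
2. Give each vertex as many edges to $Q_{i-1}$ as its in-degree, and as many edges to $Q_i$ as its out-degree.
3. Give each entry one more edge to $Q_{i-1}$, and each exit one more edge to $Q_i$.
4. Add $v-r-m_0$ edges between $Q_{i-1}$ and $Q_i$.

Join $s$ to $Q_0$, and $Q_g$ to $t$, by $v$ paths of length two each.

In step 4, use up disjoint perfect matchings one after another. Assign all other endpoints in a hub cyclically, treating one outside vertex at a time. The graph is then simple. Each hub vertex has at most $4\lceil v/q\rceil\le q/2$ edges leaving its hub.

Since $N\ge\sqrt v$, we have used at most $2+2v+41gN\le n$ vertices. Add isolated vertices to reach $n$. There are $O(gv)=O(n\lambda)$ edges, and only those from step 1 depend on the inputs of the programs.

## 4. THE ANALYSIS

Our main theorem says that an algorithm must keep nearly as many bits as these graphs have edges.

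**THEOREM 4.1.** *For every $0<\delta<1$ there is a $c_\delta>0$ with the following property. Let $v\ge4$, $1\le r\le v$, $n\ge4v$ and $1\le p\le c_\delta\lg\lambda/\lg\lg v$. Then every $p$-pass algorithm for* $\mathrm{Augment}(n,v,r)$ *uses at least $n\lambda^{1-\delta}$ bits, even on graphs with $O(n\lambda)$ edges.*

An algorithm for the flow value can solve Augment by ignoring $f$. Take first $r=1$, and then $v=\lfloor n/4\rfloor$ and $r=\lceil3\varepsilon v\rceil$. After decreasing $c_\delta$ we obtain the following.

**COROLLARY 4.2.** *In simple undirected graphs:*

(a) *For $n\ge4v\ge16$, computing a maximum flow value that is at most $v$ in $1\le p\le c_\delta\lg v/\lg\lg v$ passes needs $nv^{1/2-\delta}$ bits.*

(b) *Let $0<\varepsilon<1/3$ and $\mu=\min\{1/\varepsilon,\sqrt n\}$. Estimating the maximum flow value within a factor $1\pm\varepsilon$ in $1\le p\le c_\delta\lg\mu/\lg\lg n$ passes needs $\Omega(n\mu^{1-\delta})$ bits.*

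### 4.1 Supporting Lemmas

We first check that the programs and the graph behave as intended.

**LEMMA 4.3.** *Start* $\mathrm{Add}_j(a,i)$ *at position $x$ with $b_1=\dots=b_j=0$. If $x\notin B_j$, no run survives. If $x\in B_j$, exactly one run survives, and its only net effect is to add $a(x)$ to $b_i$. At each time, the position of this run is $x$ plus a vector that does not depend on the starting state.*

PROOF. We use induction on $j$. The case $j=0$ is immediate. For $j\ge1$, step 1 kills the run unless $x\in B_j$. The shift in step 2(a) stays inside $B_{j-1}$, so by induction it reaches $x'=x+w_k$ and restores $b_j$.

Suppose that step 2(c) moves to $y$. If $y\notin B_{j-1}$, the run dies in the next sub-block. Otherwise it reaches the test with
$$b_j\equiv2\langle x',z_k\rangle+\|z_k\|^2+\|y-x'\|^2-2\langle y,z_k\rangle=\|y-x'-z_k\|^2\pmod P.$$
The points $y$ and $x'+z_k$ lie in $X$ and agree in coordinate 0, so their squared distance is less than $P$. Hence exactly the choice $y=x'+z_k$ survives, and step 2(e) brings it back to $x$.

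In total, step 2 adds $\mathrm{pad}(x)$ to $b_i$, and step 3 adds $a(x)-\mathrm{pad}(x)$. Every displacement along the way is determined by seeds. □

So an open program has $r$ vertex-disjoint paths from entries to exits. A closed program has no path from an entry to an exit.

**LEMMA 4.4.** *The maximum flow value is $v$ if all $g$ programs are open, and is $v-r$ otherwise. In either case there is an acyclic integral flow of value $v-r$ that sends one unit backward along every arc, and whose values on the other edges do not depend on the programs.*

PROOF. Suppose a cut splits a hub, and let $A$ be the smaller part. Moving $A$ across removes at least $|A|q/2$ edges from the cut and adds at most that many. We may therefore contract the hubs. The graph becomes a series of links, and its minimum cut is the smallest of theirs. The two end links have value $v$.

In link $i$, the edges of steps 1 and 2 split into one path $Q_{i-1},y,x,Q_i$ for each arc $(x,y)$. Let $U$ be the side of a cut containing $Q_{i-1}$. This path crosses the cut three times if the arc leaves $U$, and once otherwise. The cut therefore has value
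$$v-r+\#\{\text{entries outside }U\}+\#\{\text{exits in }U\}+2\,\#\{\text{arcs leaving }U\}.$$
For an open program, each of the $r$ disjoint paths contributes at least 1 to the last three terms, and $U=\{Q_{i-1}\}$ gives value $v$. For a closed program, adding to $Q_{i-1}$ everything reachable from the entries gives value $v-r$.

Now delete the edges of step 3. The same calculation gives maximum flow value $v-r$. It also shows that $Q_{i-1}$, together with any final segment of the layers, defines a minimum cut. Thus every maximum flow sends one unit backward along every arc.

Take an acyclic integral maximum flow for one choice of programs. Because degrees do not depend on the inputs, its values on the other edges serve for every choice. No cycle can arise: a cycle of flow cannot cross a minimum cut, so it uses no arc. □

Next we show that the pad remains random when much is known about each table. This is a version of the argument of Dziembowski and Maurer [9].

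**LEMMA 4.5.** *Let $\xi_1,\dots,\xi_K$ be independent of each other and of the seeds. Suppose each is uniform on a set containing at least a $2^{-\Delta}$ fraction of all tables, where $\Delta\le|W||Z|/16$. Then* (seeds, pad) *is within distance $|X|2^{-K}$ of uniform.*

PROOF. Order positions lexicographically, and order the pairs $(x,y)$ first by $x$. Define the *deficit* of a pair in $\xi_k$ to be $\lg P$ minus the entropy of its value given the values of all earlier pairs. Deficits are nonnegative, and by the chain rule they sum to at most $\Delta$.

Fix $x\in B_j$ and put $e_k=(x+w_k,x+w_k+z_k)$. Condition on the seeds and, for each $k$, on the values of $\xi_k$ before $e_k$. The order is invariant under translation, so this determines the pad at all positions before $x$.

Let $\mu_k$ be the conditional law of $\xi_k(e_k)$, and let $\nu$ be uniform on $\mathbb Z_P$. The pair $e_k$ is uniform over $|W||Z|$ distinct pairs, so its expected deficit is at most $1/16$. Pinsker's and Jensen's inequalities give $\mathbb E\|\mu_k-\nu\|_1\le1/2$.

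The conditional law of $\mathrm{pad}(x)$ is the convolution of the $\mu_k$, and
$$\|\mu_1*\dots*\mu_K-\nu\|_1=\|(\mu_1-\nu)*\dots*(\mu_K-\nu)\|_1\le\prod_k\|\mu_k-\nu\|_1.$$
The factors are independent, so the expectation is at most $2^{-K}$. By convexity, the same bound holds if we condition only on the seeds and the earlier pad values. Summing over $x$ proves the lemma. □

Now assign one player to each plain or table instruction of a program. A player knows the input of that instruction and has its level. In a *protocol*, the players write on a blackboard for $p$ rounds. Within a round they take turns in order of decreasing level, and the board determines when a turn ends.

Let $\Pi_j$ be everything written in rounds $1,\dots,j$, together with what the players of level greater than $j$ write in round $j+1$. Thus $\Pi_p$ is the whole transcript. We use the rectangle property of deterministic protocols: the inputs that produce a given prefix form a product set, with one factor for each player.

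**LEMMA 4.6.** *Suppose a deterministic protocol writes at most $C$ bits, where $C+K+1\le|W||Z|/16$. Then its transcripts on open and closed programs are at distance less than $1/4$.*

PROOF. Take a block of level $j$ in the program, and fix all inputs outside it arbitrarily. Let $\eta_j$ be the largest distance, over all such choices, between the laws of $\Pi_j$ for two messages of the block. No plain player writes in $\Pi_0$, so $\eta_0=0$. Let $h=O(L^2)$ bound the number of immediate sub-blocks. We claim that
$$\eta_j\le2\left(h\eta_{j-1}+(|X|+1)2^{-K}\right).\tag{3}$$

Give the block message $a$, and let $Y$ consist of its own seeds and $a'$. Note that $Y$ determines the messages of its immediate sub-blocks.

Condition on the block's own seeds and tables, and replace the messages of these sub-blocks by zero, one at a time. Each replacement changes the law of $\Pi_{j-1}$ by at most $\eta_{j-1}$. Call the resulting prefix $\Pi'$. Keeping the original $Y$, we find that $(Y,\Pi_{j-1})$ is within $h\eta_{j-1}$ of $(Y,\Pi')$.

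The inputs of the altered sub-blocks are independent of the block's own seeds and tables. Fix them. Then $\Pi'$ is a function of $(\xi_1,\dots,\xi_K)$ with fewer than $2^{C+1}$ values, and its preimages are product sets. Except with probability $2^{-K}$, the preimage that occurs has density at least $2^{-(C+K+1)}$, and then so does each of its factors. By Lemma 4.5, $(Y,\Pi')$ is within $(|X|+1)2^{-K}$ of the law in which $Y$ is uniform and independent of $\Pi'$. That law does not depend on $a$. So the laws of $(Y,\Pi_{j-1})$ for two messages differ by at most the right side of (3).

Return to the unaltered block. Given $Y$, the inputs of the sub-blocks are independent of $\xi_1,\dots,\xi_K$, and their law depends only on $Y$. By the rectangle property, conditioning further on $\Pi_{j-1}$ just restricts these inputs to a set determined by $\Pi_{j-1}$.

No player of level $j$ writes between the end of $\Pi_{j-1}$ and the end of $\Pi_j$. Hence $\Pi_j$ is determined by $\Pi_{j-1}$, the inputs of the sub-blocks, and the fixed outside inputs. It can therefore be generated from $(Y,\Pi_{j-1})$ by a random rule that does not involve $a$. This proves (3).

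Since $|X|\le N\le v$, solving the recurrence gives $\eta_p\le L^{O(p)}(v+1)v^{-3}<1/4$. □

The last ingredient is the rejection sampling lemma of Harsha, Jain, McAllester and Radhakrishnan [12].

**LEMMA 4.7.** *Suppose all players know a distribution $\nu$ on a finite set, and one player knows a distribution $\mu$ with $\mathrm{KL}(\mu\|\nu)<\infty$. Using public coins, that player can announce a sample from $\mu$ by a prefix-free message of expected length $O(1+\mathrm{KL}(\mu\|\nu))$.*

### 4.2 Proof of the Main Theorem

The algorithm may have room to store many of the programs in full. However, it does not know which program might be closed, and so it can devote only about a $1/g$ fraction of its memory to a typical one.

PROOF OF THEOREM 4.1. Suppose an algorithm uses $M$ bits and coins $R$. Give it the graph of Section 3.2 with the flow of Lemma 4.4. Present first the edges that do not come from plain or table instructions. Then go through those instructions by decreasing level, presenting the arcs of each instruction in all $g$ programs together.

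Let each player hold the inputs of one instruction in all $g$ programs. The players can run the algorithm by writing its memory on the board after each turn. The transcript $\Pi$ has at most $pTM$ bits.

Let the programs be independent and open, and let $F_i$ denote the inputs of program $i$. Let its *key* $\kappa_i$ consist of all its seeds and all table values that appear in its pads. Then
$$H(\kappa_i)\le T(2L+|X|\lg P)\le\lambda^{2\gamma}|W|.$$
The key determines all plain inputs. Given the key, the remaining table values are uniform and independent.

The $F_i$ are independent given $\kappa=(\kappa_1,\dots,\kappa_g)$ and $R$, so
$$\sum_iI(\Pi;F_i\mid\kappa,R)\le I(\Pi;F_1,\dots,F_g\mid\kappa,R)\le pTM.$$
Write $\kappa_{-i}$ for the keys other than $\kappa_i$. For some $i$,
$$I(\Pi;F_i\mid\kappa_{-i},R)\le H(\kappa_i)+I(\Pi;F_i\mid\kappa,R)\le\lambda^{2\gamma}|W|+pTM/g.\tag{4}$$

This gives a protocol for a single program. The players put it in place $i$, draw $\kappa_{-i}$ and $R$ publicly, and privately complete their own tables in the other programs. By Lemma 4.4, they accept an open program with probability at least $2/3$, and a closed one with probability at most $1/3$.

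We now shorten the messages. At each turn, let $\nu$ be the law of the next message for a random open program, given the earlier messages and the public coins. Let $\mu$ be its law given the speaker's input as well. The private coins are independent, so conditioning on the other players' inputs would not change $\mu$.

The speaker uses one bit to abort if $\mathrm{KL}(\mu\|\nu)$ is infinite, and otherwise applies Lemma 4.7. On open programs nobody aborts, and by the chain rule the expected divergences sum to the left side of (4). There are at most $pT\le\lambda^\gamma$ turns. So the expected length on open programs is at most some integer
$$C_0=O\left(\lambda^{2\gamma}|W|+pTM/g\right).$$

Abort also when the length would exceed $12C_0$, and reject after any abort. The acceptance probability falls by at most $1/12$ on open programs, and does not rise on closed ones. A gap of $1/4$ remains, and some setting of all the coins preserves it.

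Lemma 4.6 now forces $C_0=\Omega(|W||Z|)$. By (2), $|Z|$ exceeds $\lambda^{2\gamma}$ by a factor of at least $\lambda^{1/5}$. Therefore
$$M=\Omega\left(\frac{g|W||Z|}{pT}\right)=\Omega\left(\frac{n|W||Z|}{NpT}\right)=\Omega\left(n\lambda^{1-9\gamma}\right).$$
Since $\lambda$ is large, this is at least $n\lambda^{1-\delta}$. □

If capacities are allowed, each hub can be a single vertex, with $Q_0=s$ and $Q_g=t$. The proof then needs only $n\ge100N$. For $r=1$ we have $N\le2v^{1/2+\gamma}$, so Corollary 4.2(a) holds for integer capacities whenever $n\ge v^{1/2+\delta}$.

## 5. THE ALGORITHMS

The next two theorems match Theorem 4.1 and Corollary 4.2(a), up to the loss of $\delta$ in the exponent and powers of $\log n$. The first follows from known sampling results.

**THEOREM 5.1.** $\mathrm{Augment}(n,v,r)$ *can be solved in one pass with $\tilde O(n\lambda)$ bits.*

**THEOREM 5.2.** *Let $G$ be an undirected graph with polynomially bounded integer capacities and maximum flow value $v\ge1$. With high probability, a minimum $s$-$t$ cut and its value can be found in two passes with $\tilde O(n\sqrt v)$ bits and exponential time. The value $v$ need not be known.*

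Both algorithms use *merge and reduce* [18]. Divide the stream into batches of $\tilde O(n)$ or $\tilde O(n\lambda)$ edges, according to the sample size, and make them the leaves of a binary tree of depth $O(\log n)$. At each node, sample from the union of the children's samples. Only $O(\log n)$ samples are held at once. We round sampling probabilities up to powers of $1/2$, so capacities remain integers.

PROOF OF THEOREM 5.1. Suppose first that $\lambda=\sqrt v$. Keep the edges that carry flow and a spanning forest of the others, as in [13]. This preserves residual reachability. In a topological order of the flow, at most $v$ flow edges leave any prefix, so their lengths in that order sum to at most $nv$. At most $n\sqrt v$ of them are longer than $\sqrt v$, and since the graph is simple, at most $n\sqrt v$ are not.

Otherwise put $\beta=2v/r$. In a digraph, let $\mathrm{out}(U)$ be the capacity leaving $U$, and let $\mathrm{tot}(U)$ be the capacity crossing in either direction. Cen et al. [6, proof of Theorem 3.1] show that sampling by strength gives $\tilde O(\beta n/\varepsilon^2)$ reweighted arcs such that, with high probability, every $\mathrm{out}(U)$ changes by at most
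$$\varepsilon\sqrt{\mathrm{out}(U)\,\mathrm{tot}(U)/\beta}.$$
Thus $\mathrm{tot}$ and $\mathrm{out}+\mathrm{tot}/\beta$ are each preserved within $1\pm3\varepsilon$. Both are additive over arcs. So merge and reduce, with $\varepsilon=\Theta(1/\log n)$, preserves them within $1\pm1/4$ for the residual graph.

If the maximum flow value is $v$, an $s$-$t$ cut of capacity $c\ge v$ has $\mathrm{out}=c-v+r\ge cr/v=\mathrm{tot}/\beta$. Its outgoing capacity in the sample is at least $\frac34\mathrm{out}-\frac12\mathrm{tot}/\beta>0$. Hence the sample has an augmenting path. If $f$ is maximum, it has none. □

For Theorem 5.2 no flow is given. We use the fact that a minimum cut remains nearly saturated after sampling. The following is a cut form of the fairness condition of [16].

**DEFINITION 5.3.** *For $\alpha\ge1$, a set $S\ni s$ is* $\alpha$-fair for $s$ *if $c(A,V\setminus S)\le\alpha\,c(A,S\setminus A)$ for every $A\subseteq S\setminus\{s\}$.*

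Put $\varepsilon=1/(6\lg n)$ and $\alpha=(1+2\varepsilon)/(1-4\varepsilon)$. The algorithm is as follows.

1. In the first pass, compute the sample $H$ of Lemma 5.4. Let $v_H$ be its maximum flow value.
2. Call an $s$-$t$ cut a *candidate* if, in $H$, it has capacity at most $2v_H$ and its sides are $\alpha$-fair for $s$ and $t$ respectively. By enumeration, group together the vertices that no candidate separates.
3. In the second pass, store $G$ with each group contracted and parallel edges merged. Return its minimum $s$-$t$ cut.

### 5.1 Supporting Lemmas

We use the compression theorem of Benczúr and Karger [5]. Let edge $e$ have capacity $u_e$ and strength $k_e$, the largest connectivity of an induced subgraph containing it. Then $\sum_eu_e/k_e<n$. Keep each edge independently with any probability $p_e\ge\min\{1,\rho u_e/k_e\}$, and give it capacity $u_e/p_e$. For a suitable $\rho=O(\varepsilon_0^{-2}\log n)$, all cuts are preserved within $1\pm\varepsilon_0$ with high probability.

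**LEMMA 5.4.** *One pass and $\tilde O(n)$ bits yield a graph $H$ such that, with high probability, all cuts are preserved within $1\pm\varepsilon$ and a given minimum $s$-$t$ cut $S$ of $G$ is a candidate. The algorithm does not depend on $S$.*

PROOF. Apply merge and reduce with the compression theorem. Call an edge *blue* if it crosses $S$. In one compression step, sampling only the blue edges and keeping all the others would also satisfy the theorem. So the blue capacity of each cut changes by at most $\varepsilon_0$ times its total capacity.

Take $\varepsilon_0=\Theta(\varepsilon/\log n)$ small enough, and add the errors over the levels of the tree. For every $A$, the total and blue capacities of the cut $A$ in $H$ are then each within $\varepsilon c_G(A)$ of their values in $G$.

Let $A\subseteq S\setminus\{s\}$. Since $c_G(S\setminus A)\ge c_G(S)$, we have $c_G(A,V\setminus S)\le c_G(A)/2$. Therefore
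$$c_H(A,V\setminus S)\le(\tfrac12+\varepsilon)c_G(A),\qquad c_H(A,S\setminus A)\ge(\tfrac12-2\varepsilon)c_G(A).$$
This proves fairness for $s$, and the argument for $t$ is the same. Finally, $c_H(S)\le(1+\varepsilon)v\le2v_H$. □

Uncrossing fair sets one at a time loses a factor $\alpha$ for each set. The next lemma shows that the true loss is much smaller.

**LEMMA 5.5.** *If $S_1,\dots,S_k$ are $\alpha$-fair for $s$ and $c(S_i)\le w$ for all $i$, then*
$$c(S_1\cup\dots\cup S_k)\le k^{1-1/\alpha}w.$$

PROOF. Put $\theta=1/\alpha$, and let $\mu(x)$ be the number of sets containing $x$. On their union define $\phi(x)=\mu(x)^{-\theta}-k^{-\theta}$. Then $\phi\ge0$ and $\phi(s)=0$. Apply fairness to $\{x\in S_i:\phi(x)>\tau\}$, integrate over $\tau\ge0$, and sum over $i$. Moving the terms in $k^{-\theta}$ to the right gives
$$\sum_i\Bigg(\sum_{x\in S_i,\,y\notin S_i}c(x,y)\mu(x)^{-\theta}-\alpha\sum_{\{x,y\}\subseteq S_i}c(x,y)|\phi(x)-\phi(y)|\Bigg)\le k^{1-\theta}w.$$

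Consider an edge whose ends lie in $a$ and $b$ of the sets, where $a\ge b$. If $b\ge1$, the coefficient of its capacity on the left is at least
$$(a-b)a^{-\theta}-\alpha b(b^{-\theta}-a^{-\theta})=ba^{-\theta}\left[\left(\frac ab-1\right)-\alpha\left(\left(\frac ab\right)^\theta-1\right)\right].$$
This is nonnegative by Bernoulli's inequality. If $b=0<a$, the edge leaves the union, and its coefficient is $a^{1-\theta}\ge1$. So the left side is at least the capacity of the union. □

### 5.2 Proof of Theorem 5.2

PROOF. By Lemma 5.4, the contraction preserves a minimum cut. It remains to bound the space. Let $J$ be the simple graph of adjacent pairs of $G$ that lie in different groups, and put $k=|E(J)|/(n\lg n)$. We show that $k\le\sqrt{30v}$, and may assume $k>0$.

There is a set $Y$ of at least two vertices such that every split of $Y$ is crossed by at least $k$ edges of $J$ per vertex on its smaller side. Otherwise we could split $V$ recursively into singletons, each time charging less than $k$ to each vertex on the smaller side. A vertex is charged at most $\lg n$ times, so $J$ would have fewer than $kn\lg n$ edges.

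Capacities in $G$ are at least 1, and $H$ retains at least half of every cut. So a cut of capacity $w$ in $H$ has at most $2w/k$ vertices of $Y$ on one of its sides.

Put $u=6v/k$. A candidate has capacity at most $3v$ in $H$, so it has a *small* side with at most $u$ vertices of $Y$. Any union of $s$-sides of candidates is a union of at most $n$ of them. Since $1-1/\alpha\le1/\lg n$, Lemma 5.5 bounds its capacity by $6v$. Such a union therefore contains at most $2u$ vertices of $Y$, or misses at most $2u$.

Suppose $|Y|>5u$, and form the union of the small $s$-sides one at a time. If the union contains at most $2u$ vertices of $Y$, then after the next step it contains at most $3u$. It then misses more than $2u$, so it in fact still contains at most $2u$. The same holds for the small $t$-sides.

Thus all but at most $4u$ vertices of $Y$ lie on the large side of every candidate, and these vertices belong to one group. Each of them has at least $k$ neighbors in $J[Y]$, all outside that group. So $k\le4u$.

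If instead $|Y|\le5u$, then $k\le|Y|\le5u$. In both cases $k^2\le30v$, and the second pass stores $O(n\sqrt v\log n)$ edges. □

## 6. CONCLUSION

With few passes and $n\ge4v$, the space needed to detect an augmenting path is essentially the smaller of two familiar quantities: the sample size $nv/r$ of Karger and Levine, and the flow size $n\sqrt v$ of Galil and Yu.

Our lower bound stops at about $\log\lambda/\log\log v$ passes, because each level of the construction costs a polylogarithmic factor. We have not determined the tradeoff for more passes, or whether the loss of $\lambda^\delta$ can be made polylogarithmic for two passes. Nor have we matched Corollary 4.2(b) for $\varepsilon$ well above $n^{-1/2}$, where Theorem 5.1 relies on being given a flow.

Finally, our two-pass algorithm finds its groups by enumerating cuts. It would be useful to find equally good groups quickly. A sample of $\tilde O(n)$ edges would then give an efficient contraction to $\tilde O(n\sqrt v)$ edges for the minimum $s$-$t$ cut problem, in place of the $O(nv)$ edges of a sparse certificate.

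## 7. REFERENCES

[1] A. Abboud, R. Krauthgamer, and O. Trabelsi. Friendly cut sparsifiers and faster Gomory–Hu trees. In *SODA*, 2022.

[2] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

[3] S. Assadi and J. Sundaresan. Hidden permutations to the rescue: Multi-pass semi-streaming lower bounds for approximate matchings. arXiv:2310.05728, 2023.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci.*, 32:331–332, 1946.

[5] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.*, 44(2):290–319, 2015.

[6] R. Cen, Y. Cheng, D. Panigrahi, and K. Sun. Sparsification of directed graphs via cut balance. In *ICALP*, 2021. arXiv:2006.01975.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

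[8] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, and H. Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. In *STOC*, 2021.

[9] S. Dziembowski and U. Maurer. Optimal randomizer efficiency in the bounded-storage model. *J. Cryptology*, 17(1):5–26, 2004.

[10] Z. Galil and X. Yu. Short length versions of Menger's theorem. In *STOC*, 1995.

[11] V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 76(3):654–683, 2016.

[12] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory*, 56(1):438–449, 2010.

[13] D. R. Karger and M. S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. In *STOC*, 1998.

[14] D. R. Karger and M. S. Levine. Random sampling in residual graphs. In *STOC*, 2002.

[15] Y. Kenneth-Mordoch and R. Krauthgamer. Faster all-pairs minimum cut: Bypassing exact max-flow. arXiv:2511.10036, 2025.

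[16] J. Li, D. Nanongkai, D. Panigrahi, and T. Saranurak. Near-linear time approximations for cut problems via fair cuts. In *SODA*, 2023.

[17] H. Lin. Reducing directed max flow to undirected max flow. Manuscript, 2009.

[18] A. McGregor. Graph stream algorithms: A survey. *SIGMOD Record*, 43(1):9–20, 2014.

[19] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7:583–596, 1992.

[20] A. Rubinstein, T. Schramm, and S. M. Weinberg. Computing exact minimum cuts without knowing the graph. In *ITCS*, 2018.

[21] M. Zelke. Intractability of min- and max-cut in streaming graphs. *Inform. Process. Lett.*, 111(3):145–150, 2011.

[22] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68(4):702–732, 2004.

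[23] H.-L. Chen, T.-M. Cheung, P.-T. Lin, and M.-T. Tsai. Independence-number parameterized space complexity for directed connectivity certificate. arXiv:2602.12668, 2026.
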